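# Exact thresholds for a manufacturer's component open-supply strategy

Claude

*Autonomous unpublished manuscript*

**Abstract:** A vertically integrated manufacturer can reserve a key component for its own product or sell it to a competitor. Zhu, Qian, Liu, and Lu (2021) study this choice in a three-stage pricing game with uniformly distributed customer values. They prove that supply stays closed in small markets and treat the other markets numerically. We prove that supply opens if and only if the common market reaches a threshold that is strictly above their bound. For uniform values, we give the threshold and the equilibrium prices in closed form. More generally, we reduce the threshold to a minimization in one or two variables. When customers prefer the competitor's product, this holds for every continuous positive density with finite mean. Otherwise it holds for a class containing all log-concave densities. When the competitor is preferred and demand is log-concave, we also obtain sharp lower and upper bounds on the threshold. Two conclusions drawn from the earlier numerical study turn out to be incorrect.

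**Keywords:** game theory, pricing, component supply, customer perceived value, Pareto zone

# 1. Introduction

A firm that owns a key component technology can sell end products, sell components, or do both as a "dual manufacturer". Selling components earns wholesale revenue and can enlarge the market for products that contain them. It also creates a competitor, and the competitor must be left enough profit to give up its present supplier.

Zhu et al. (2021) model this trade-off. Customers value the integrated manufacturer's product at $v$ and the exterior manufacturer's product at $\theta v$, with $v$ uniform on $[0,1]$. Let $\hat A$ be the size of the common market after opening, and let $\pi$ be the exterior manufacturer's outside profit. Let $N$ be its monopoly profit per unit of market when components are free. Their Proposition 7 states that supply is closed if $\hat A<\pi/N$, because no offer is then accepted. For $\hat A\ge\pi/N$ they tabulate prices, assuming that $\theta$ is large enough for interior solutions, and decide between opening and closing by numerical examples. This leaves two questions:

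(1) Exactly when does the integrated manufacturer open its component supply?

(2) How does the answer change when customer values are not uniform?

We answer both for values that have a continuous positive density $f$ and a finite mean. Let $B$ be the closed-supply profit plus the investment needed to open, and put $\rho=B/\pi$.

First, supply opens if and only if $\hat A\ge\hat A^*$, where $\hat A^*>\pi/N$. Our main result, Proposition 7, determines $\hat A^*$ for every such density when $\theta>1$. When $\theta<1$ it does so whenever $f^{-1/2}$ is convex. For uniform values, the prices and the threshold have closed forms, with no interiority assumption (Propositions 6 and 8).

Second, we measure the gap left by the earlier bound. If $\theta>1$ and demand is log-concave, then

$$1+\rho\ \le\ \frac{\hat A^*}{\pi/N}\ \le\ \Phi(\rho):=\begin{cases}e^{\rho}&\rho\le1,\\ e\rho&\rho\ge1.\end{cases}$$

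Both bounds are attained for every $\rho$ (Proposition 9).

Third, suppose that $f^{-1/2}$ is convex and that $f$ vanishes at the top of its support. Then costs have no effect on the role of a manufacturer that opens. It is a dual manufacturer if $\theta<1$ and sells only components if $\theta>1$ (Proposition 5).

Finally, we examine the original market share. When opening needs no investment, simple cost comparisons give sufficient conditions for a near-monopolist to open or to close (Proposition 10). They contradict the behavior reported by Zhu et al. (2021) in six of their eight configurations. For uniform values, the market shares at which supply opens form at most two intervals, and two can occur (Proposition 11).

Section 2 discusses related work and Section 3 describes the model. Section 4 states the results and Section 5 concludes. Appendix A contains examples, and Appendix B contains the proofs.

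# 2. Literature review

### 2.1. Pricing in multichannel supply chains

Chiang, Chhajed, and Hess (2003) show, for uniform values, that a direct channel can restrain a retailer's price without making any sales. The price-ceiling offers below use their mechanism. Arya, Mittendorf, and Sappington (2007) show that a supplier's entry downstream can benefit both firms. Wadhwa and Kavitha (2026) study an integrated price leader that supplies a rival under linear demand with loyal customers. They identify the optimal operating regime in two limiting scenarios and give a numerical comparison for the remaining parameters. Their model does not cover general value distributions.

### 2.2. Customer choice and demand curvature

The utility model goes back to Mussa and Rosen (1978). Debo, Toktay, and Van Wassenhove (2005) use it with the distributions $1-(1-v)^n$. Writing joint profit as the profit on a basic product plus the profit on an upgrade follows Johnson and Myatt (2003). The comparison of cost per unit of quality in Proposition 10 is familiar from product-line pricing (Anderson and Dana 2009).

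The use of Borell's (1975) theorem to make first-order conditions sufficient is due to Caplin and Nalebuff (1991). Bresnahan and Reiss (1985) relate the division of channel margins to demand curvature. The constant $e$ in Proposition 9 is the familiar one from bounds on monopoly profit under log-concave demand (see Condorelli 2022).

### 2.3. Component supply strategy

Venkatesh, Chintagunta, and Mahajan (2006) and Xu, Gurnani, and Desiraju (2010) compare the three roles of a sole component source in spatial models. Zhu et al. (2021) is the closest study. They introduce the game used here, with its alternative supplier, market spillover, and unequal costs. Several of the uniform-case prices in our Table 2 occur among their subcases. We add the necessary and sufficient opening condition, the cases that their interiority assumption excludes, and the extension to general distributions.

# 3. Model setting

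Table 1 collects the main symbols.

Table 1. Notations

| Notations | Definitions |
|---|---|
| $M_i,\ M_e$ | The integrated and the exterior manufacturer |
| $m_i,\ m_e$ | Their unit assembly and selling costs |
| $p,\ p_e$ | Their product prices |
| $w,\ c=w+m_e$ | The wholesale price and the resulting unit cost of $M_e$ |
| $z,\ x$ | Product sales of $M_i$ and $M_e$ per unit of market |
| $u,\ k$ | Profits of $M_i$ and $M_e$ per unit of market |
| $A,\ \hat A$ | The original market share of $M_i$ and the common market |
| $\pi,\ B$ | The profits that $M_e$ and $M_i$ require from open supply |

### 3.1. Assumptions and game sequence

**Customer preferences.** A customer of type $v$ values the two products at $v$ and $\theta v$, where $\theta>0$ and $\theta\ne1$. Types lie in $(0,\bar v)$, with $\bar v\le\infty$. Throughout, they have a finite mean and a density $f$ that is continuous and positive on this interval. Let $D(v)$ be the mass of types above $v$, and define

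$$H(c)=\max_v\,(v-c)D(v),\qquad H_i=H(m_i),\qquad N=\theta H(m_e/\theta).$$

Some results use the following condition, which every log-concave density satisfies.

**(C)** The function $f^{-1/2}$ is convex on $(0,\bar v)$.

**Industry structure.** Components cost nothing to make, and opening supply costs $K\ge0$. The present supplier of $M_e$ charges $w_0\ge0$. We assume $0\le m_i<\bar v$, $0\le m_e<\theta\bar v$, and $w_0+m_e<\bar v$.

**Market structure.** Opening enlarges the market from $A\in(0,1)$ to $\hat A=A+\gamma_1(1-A)$. If $M_e$ keeps its supplier, it serves a market of size $\gamma_2(1-A)$. Here $\gamma_1\ge0$, $\gamma_2>0$, and $\gamma_1+\gamma_2\le1$. Put

$$\kappa=\gamma_2H(w_0+m_e),\qquad \pi=\kappa(1-A),\qquad B=AH_i+K,\qquad \rho=B/\pi.$$

The game has three stages.

Stage 1 (Supply strategy). $M_i$ either stays closed and earns $AH_i$, or pays $K$ and opens.

Stage 2 (Offer). After opening, $M_i$ announces an *offer* $(p,w)$ with $w\ge0$ and $c\le p$. The choice $p=\infty$ withdraws its own product.

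Stage 3 (Sourcing and pricing). $M_e$ accepts if its best price $p_e$ earns at least $\pi$.

As in Zhu et al. (2021), the constraint $c\le p$ prevents $M_e$ from buying end products instead of components, and a manufacturer that opens must make an offer that is accepted. Ties are resolved in favor of $M_i$ and of opening. Uniform values on $[0,1]$ give exactly their game.

### 3.2. Demand functions

When $0<\theta<1$, put $l=p_e/\theta$ and $h=(p-p_e)/(1-\theta)$, so that $p=\theta l+(1-\theta)h$. If $l\ge p$, then $x=0$ and $z=D(p)$. If $l<p$, then

$$x=D(l)-D(h),\qquad z=D(h).\tag{1}$$

When $\theta>1$, the marginal customer $v$ of $M_e$ is determined by $p_e=(\theta-1)v+\min\{v,p\}$, and

$$x=D(v),\qquad z=\big(D(p)-D(v)\big)^+.\tag{2}$$

In both scenarios $k=(p_e-c)x$ and $u=wx+(p-m_i)z$. A term with zero sales is read as zero, even at an infinite price. An *outcome* is an offer together with a best response at which $k>0$.

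# 4. Model analysis

We solve the game backwards. Define

$$J_0(v)=(\theta v-m_e)D(v),\qquad r_0(v)=\theta D(v)^2/f(v).$$

**Lemma 1:** *Assume (C).*

i. *The function $r_0$ is strictly decreasing and locally Lipschitz on $(0,\bar v)$.*

ii. *For $0\le c<\bar v$, the function $(v-c)D(v)$ has a unique maximizer $v^m(c)$, which increases with $c$. Its derivative is positive on $(0,v^m(c))$ and negative on $(v^m(c),\bar v)$.*

iii. *The limit $f(\bar v):=\lim_{v\uparrow\bar v}f(v)$ exists and is finite. It is zero if $\bar v=\infty$.*

Under (C), write $v_1=v^m(m_e/\theta)$ and $v_2=v^m(m_e)$. Since

$$J_0'=-(f/D)(J_0-r_0),\tag{3}$$

we have $J_0(v_1)=r_0(v_1)=N$.

### 4.1. The exterior manufacturer's problem

**Scenario I:** $0<\theta<1$.

**Proposition 1 (Best response when $0<\theta<1$).** *Assume (C). A price $p_e=\theta l$ is a best response with positive profit if and only if $0<l<\min\{p,\bar v\}$ and*

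$$\theta l-c=\frac{D(l)-D(h)}{f(l)/\theta+\sigma/(1-\theta)},\tag{4}$$

*where $\sigma=f(h)$ if $h<\bar v$, $\sigma$ is some number in $[0,f(\bar v)]$ if $h=\bar v$, and $\sigma=0$ if $h>\bar v$.*

If $f(\bar v)>0$, the demand of $M_e$ has a kink at $h=\bar v$. At the kink, $M_i$ can vary the wholesale price without changing $p_e$.

**Scenario II:** $\theta>1$. If $M_e$ chooses the marginal customer $t$, it earns

$$G(t)=\big[(\theta-1)t+\min\{t,p\}-c\big]D(t).\tag{5}$$

**Proposition 2 (Responses to a price ceiling and to withdrawal when $\theta>1$).**

i. *Let $m_e\le c\le p<\bar v$, and suppose that $p$ maximizes $tD(t)$ over $t\ge p$. Then the offer has an outcome with $z=0$, $k\ge(\theta p-c)D(p)$, and $u\ge wD(p)$.*

ii. *Under (C), the outcomes with $p=\infty$ and $w>0$ have exactly the profit pairs $(k,u)=(r_0(v),J_0(v)-r_0(v))$, where $v_1<v<\bar v$.*

### 4.2. The integrated manufacturer's pricing problem

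For a set $X$ of pairs, let ${\downarrow}X$ be the set of pairs in $(0,\infty)^2$ that lie coordinatewise at or below a point of $X$. Define

$$\mathcal P={\downarrow}\{(k,u):(k,u)\text{ is the profit pair of an outcome}\}.$$

This set does not depend on $A$, $\gamma_1$, $\gamma_2$, or $K$. All sets $\mathcal P_j$ below are also subsets of $(0,\infty)^2$.

**Lemma 2:** *The set $\mathcal P\cap[\varepsilon,\infty)^2$ is compact for every $\varepsilon>0$. The first coordinates of $\mathcal P$ fill exactly the interval $(0,N)$.*

Hence $V(k)=\max\{u:(k,u)\in\mathcal P\}$ exists for $0<k<N$. If $\hat A>\pi/N$, the equilibrium profit of $M_i$ in Stage 2 is $\hat A\,V(\pi/\hat A)$. Solving Stage 2 therefore amounts to describing $\mathcal P$.

**Scenario I:** $0<\theta<1$. For $0<l<h\le\bar v$, define the margin of $M_e$, its profit, and the joint profit by

$$\mu(l,h)=\frac{D(l)-D(h)}{f(l)/\theta+f(h)/(1-\theta)},\qquad r(l,h)=\mu(l,h)\big(D(l)-D(h)\big),$$

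$$J(l,h)=J_0(l)+\big((1-\theta)h-m_i+m_e\big)D(h).$$

Let $\Omega$ be the set of these pairs with $\mu(l,h)\le\theta l-m_e$, and let $k_1=r(v_1,\bar v)$.

**Proposition 3 (Attainable profits when $0<\theta<1$).** *Under (C), $\mathcal P=\mathcal P_1\cup\mathcal P_2$, where*

$$\mathcal P_1=\{(k,u):k+u\le N,\ u\le N-k_1\},$$

$$\mathcal P_2={\downarrow}\{(r(l,h),\,J(l,h)-r(l,h)):(l,h)\in\Omega\}.$$

*The offers for $\mathcal P_1$ are $p=\theta v_1+(1-\theta)\bar v$ and $w=u/D(v_1)$. The offers for $\mathcal P_2$ are $p=\theta l+(1-\theta)h$ and $w=\theta l-m_e-\mu(l,h)$.*

**Scenario II:** $\theta>1$. The following exchange argument needs no shape condition.

**Lemma 3:** *Let an outcome have $z>0$ and marginal customer $v$. Raising both $p$ and $w$ by $v-p$ gives an outcome with $z=0$, the same $k$, and at least the same $u$. The gain in $u$ is strict if $m_i>0$ or (C) holds.*

Let $E$ be the set of pairs $(c,v)$ such that $c>m_e$, $v<c$, and $v$ maximizes $(\theta t-\max\{t,c\})D(t)$ with a positive value. These are outcomes of the one-parameter family of offers $p=c$.

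**Proposition 4 (Attainable profits when $\theta>1$).** *We have $\mathcal P=\mathcal P_3\cup\mathcal P_4$, where*

$$\mathcal P_3=\{(k,u):k+u\le J_0(v)\text{ and }u\le(v-m_e)D(v)\text{ for some }v\in(m_e,\bar v)\},$$

$$\mathcal P_4={\downarrow}\{((\theta v-c)D(v),\,(c-m_e)D(v)):(c,v)\in E\}.$$

*Under (C), the set $\mathcal P_4$ may be replaced by $\mathcal P_4'={\downarrow}\{(r_0(v),J_0(v)-r_0(v)):v_1<v<\bar v\}$.*

We can now identify the manufacturer's role after opening.

**Proposition 5 (Equilibrium role).** *Let $\hat A>\pi/N$.*

i. *If $\theta>1$, then $M_i$ sells only components in some optimal outcome. It does so in every optimal outcome if $m_i>0$ or (C) holds.*

ii. *If $\theta<1$, (C) holds, and $f(\bar v)=0$, then $M_i$ is a dual manufacturer in every optimal outcome, whatever the costs.*

Part ii covers exponential values and the distributions $1-(1-v)^n$ with $n>1$. Within class (C), a preferred manufacturer leaves the product market only if the density is positive at the top, as the uniform density is.

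For uniform values, put

$$a=\theta-m_e,\qquad b=1-m_i,\qquad\text{so that}\qquad N=\frac{a^2}{4\theta},\qquad H_i=\frac{b^2}4.$$

When $\theta<1$, also put $s=\theta(1-\theta)$, $\Delta=\theta m_i-m_e$, $\bar x=a/(\theta(2-\theta))$, and

$$(\alpha,\beta)=\begin{cases}(\theta,\ b/2)&\text{if }b\le 2a/(2-\theta),\\ (2(1-\theta),\ a/\theta-b/2)&\text{otherwise,}\end{cases}$$

$$U(x)=\frac{b^2}{4}+\Delta x-2sx^2-\big[(\alpha x-\beta)^+\big]^2.\tag{6}$$

Let $x_U=\Delta^+/(4s)$ if this number is at most $\beta/\alpha$. Otherwise let $x_U=(\Delta+2\alpha\beta)^+/(4s+2\alpha^2)$. We write med for the median of three numbers.

**Proposition 6 (Equilibrium prices for uniform values).** *Let $k=\pi/\hat A<N$. In each scenario, the more profitable of the available offers in Table 2 is optimal.*

Table 2. Candidate offers for uniform values

| Scenario | Auxiliary quantities | $p$ | $w$ | $u$ |
|---|---|---|---|---|
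| $\theta<1$ | none | $1-a/2$ | $2\theta u/a$ | $\min\{N-k,\theta N\}$ |
| $\theta<1$, available if $x<\bar x$ | $x=\max\{x_U,\sqrt{k/s}\}$, $y=\operatorname{med}\{\theta x,\frac b2,\frac{a-2sx}{\theta}\}$ | $1-y$ | $a-\theta y-2sx$ | $U(x)$ |
| $\theta>1$, available if $w>0$ | $v=\operatorname{med}\{v_1,v_k,v_2\}$ | $v$ | $\min\{v,\theta v-\frac{k}{1-v}\}-m_e$ | $w(1-v)$ |
| $\theta>1$ | $x=\max\{\frac a{4\theta},\sqrt{k/\theta}\}$ | $\infty$ | $a-2\theta x$ | $wx$ |

Note: $v_1=\frac12(1+m_e/\theta)$, $v_2=\frac12(1+m_e)$, and $v_k=\frac12\big(1+\sqrt{(1-4k/(\theta-1))^+}\big)$.

### 4.3. The integrated manufacturer's supply strategy

In the next statement, a fraction with a nonpositive denominator and an infimum over the empty set are both $+\infty$.

**Proposition 7 (Exact supply strategy Pareto zones).** *The number*

$$\hat A^*=\min_{(k,u)\in\mathcal P}\max\{\pi/k,\ B/u\}$$

*exists and is strictly greater than $\pi/N$. Supply opens if and only if $\hat A\ge\hat A^*$.*

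i. *If $0<\theta<1$ and (C) holds, then $\hat A^*=\min\{\hat A_1,\hat A_2\}$, where*

$$\hat A_1=\max\Big\{\frac{\pi+B}{N},\frac{B}{N-k_1}\Big\},\qquad \hat A_2=\inf_{(l,h)\in\Omega}\max\Big\{\frac{\pi}{r(l,h)},\frac{B}{J(l,h)-r(l,h)}\Big\}.$$

ii. *If $\theta>1$, then $\hat A^*=\min\{\hat A_3,\hat A_4\}$, where*

$$\hat A_3=\min_{m_e<v<\bar v}\max\Big\{\frac{\pi+B}{(\theta v-m_e)D(v)},\frac{B}{(v-m_e)D(v)}\Big\},\tag{7}$$

$$\hat A_4=\inf_{(c,v)\in E}\max\Big\{\frac{\pi}{(\theta v-c)D(v)},\frac{B}{(c-m_e)D(v)}\Big\}.$$

iii. *Let $\theta>1$ and assume (C). Put $v_\rho=m_e/(1-(\theta-1)\rho)$. Then the minimum in (7) is attained at $v^*=\operatorname{med}\{v_1,v_\rho,v_2\}$. In part ii, $\hat A_4$ may be replaced by*

$$\hat A_4'=\inf_{v_1<v<\bar v}\max\Big\{\frac{\pi}{r_0(v)},\frac{B}{J_0(v)-r_0(v)}\Big\}.$$

The threshold does not involve $\gamma_1$. Thus supply opens exactly when the spillover satisfies $\gamma_1\ge(\hat A^*-A)/(1-A)$.

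For uniform values, $\pi/N=4\theta\pi/(\theta-m_e)^2$ is the bound of Zhu et al. (2021), and all the minimizations can be carried out. For $\theta<1$, let

$$x_\rho=\frac{\Delta+\sqrt{\Delta^2+(2+\rho)sb^2}}{2(2+\rho)s}$$

if this number is at most $\beta/\alpha$. Otherwise let $x_\rho$ be the larger root of

$$\big((2+\rho)s+\alpha^2\big)x^2-(\Delta+2\alpha\beta)x+\beta^2-b^2/4=0.$$

**Proposition 8 (Closed-form threshold for uniform values).** *If $0<\theta<1$, then*

$$\hat A^*=\min\Big\{\max\Big\{\frac{\pi+B}{N},\frac{B}{\theta N}\Big\},\ \frac{B}{U(\max\{x_U,x_\rho\})}\Big\}.$$

*If $\theta>1$, then*

$$\hat A^*=\min\Big\{\frac1{1-v^*}\max\Big\{\frac{\pi+B}{\theta v^*-m_e},\frac{B}{v^*-m_e}\Big\},\ \hat A_4'\Big\},\qquad \hat A_4'=\begin{cases}\frac{\pi}{N}(1+\rho/2)^2&\rho\le2,\\ 2B/N&\rho\ge2.\end{cases}$$

The next bounds depend on the distribution only through $N$, $\pi$, and $B$.

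**Proposition 9 (Sharp bounds on the threshold).**

i. *If $\theta>1$, then $\hat A^*\ge(1+\rho)\pi/N$. Equality holds whenever $m_e=0$ and $(\theta-1)\rho\le1$.*

ii. *If $D$ is log-concave, then $\hat A^*\le\Phi(\rho)\pi/N$ in both scenarios. Equality holds for every $\rho$ when $D(v)=e^{-v}$ on $v\ge0$, $\theta>1$, and $m_e\ge\theta/(\theta-1)$.*

We now vary the original market share.

**Proposition 10 (Supply strategy of a near-monopolist).** *Let $K=0$. In each case below there is $A_0<1$ such that the conclusion holds for all $A\in(A_0,1)$ and all admissible $\gamma_1$.*

i. *If $\theta<1$ and $m_e<\theta m_i$, supply opens.*

ii. *If $\theta<1$ and $m_e>\theta m_i$, supply stays closed.*

iii. *If $\theta>1$ and $m_e\le m_i$, supply opens.*

Condition (C) is not needed here. From their Fig. 7, Zhu et al. (2021) infer that a near-monopolist opens when $\theta<1$ and closes when $\theta>1$. However, their panels (a), (c), and (e) fall under part ii, and their panels (b), (d), and (h) fall under part iii. Appendix A examines these configurations further.

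**Proposition 11 (Shape of the open-supply zone).** *Let values be uniform, and fix all parameters except $A$. The values of $A$ at which supply opens form a union of at most two intervals. For some parameters with $K=0$, the decision follows the sequence closed, open, closed, open, closed as $A$ increases.*

# 5. Conclusion

The opening decision is governed by one threshold on the common market. For uniform values, the closed forms above settle the game of Zhu et al. (2021) for all admissible costs, relative perceived values, and investment levels.

For the integrated manufacturer, there are three implications. (1) Being able to attract the exterior manufacturer is not enough. When $\theta>1$, the market must be at least $1+\rho$ times as large as attraction alone requires. (2) When $\theta<1$ and opening needs no investment, a near-monopolist should compare $m_e$ with $\theta m_i$. (3) Growth in market share can reverse the best strategy four times.

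Two limits remain. For $\theta<1$ without condition (C), we prove that the threshold exists but give no reduced formula for it. Under (C), the formula for $\theta<1$ still contains a minimization over two customer types. Removing these limits and allowing several exterior manufacturers are natural directions for further work.

# Appendix A. Examples

Values are uniform and $K=0$ throughout this appendix.

### A.1. Four changes of strategy

Take $\theta=3/2$, $m_e=1/2$, $m_i=1/3$, $w_0=0$, $\gamma_1=1/5$, and $\gamma_2=7/10$. Then $N=1/6$, $H_i=1/9$, and $\kappa=7/160$. Table 2 gives the following exact values.

Table A1. Supply strategy as $A$ increases

| $A$ | $k=\pi/\hat A$ | $B/\hat A$ | $V(k)$ | Decision |
|---|---|---|---|---|
| $3/163$ | $1/5$ | $1/105$ | no offer accepted | closed |
| $31/191$ | $1/9$ | $31/567$ | $1/18$ | open |
| $4/19$ | $3/32$ | $4/63$ | $1/16$ | closed |
| $25/89$ | $2/27$ | $125/1701$ | $2/27$ | open |
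| $6/11$ | $1/32$ | $2/21$ | $1/12$ | closed |

### A.2. The configurations of Zhu et al. (2021)

Their Fig. 7 uses $\gamma_2=0.5$ and $w_0=0.05$, so $\gamma_1\le0.5$.

Suppose first that $\theta<1$ and $\Delta\le0$. By (6), $u+2k\le H_i$ on $\mathcal P_2$, so opening through $\mathcal P_2$ requires $\gamma_1H_i\ge2\kappa$. On $\mathcal P_1$ we have $k+u\le N\le\theta H_i$, so opening through $\mathcal P_1$ requires $\gamma_1N>\kappa$.

Their panels (a), (c), and (e) have $m_i=0.1$ and $(\theta,m_e)=(0.9,0.1)$, $(0.7,0.1)$, and $(0.9,0.2)$. To four decimals, the corresponding pairs $(N/2,\kappa)$ are $(0.0889,0.0903)$, $(0.0643,0.0903)$, and $(0.0681,0.0703)$. Also $H_i/2=0.10125<2\kappa$ in each case. Hence the open-supply zone is empty in all three panels.

One source of the discrepancy is subcase i.1.1 of their Table 2, which tests $\Delta^2$ but not the sign of $\Delta$. For panel (a) it prescribes $(p,w)=(0.55,0.4)$. Then $c=0.5>\theta p=0.495$, so $M_e$ cannot earn a positive profit.

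In panel (b), $\theta=1.2$ and $m_i=m_e=0.1$. The offer $(0.55,0.45)$ induces $p_e=0.66$, $k=0.0495$, and $u=0.2025=H_i$. It is accepted whenever $A\ge2/3$, so supply opens for all such $A$.

# Appendix B. Proofs

The finite mean gives $vD(v)\to0$ as $v\to\infty$. Hence the maxima defining $H$ exist, and $M_e$ has a best response whenever it can earn a positive profit.

We use the following case of the theorem of Borell (1975). Under (C), the distribution $P$ of types satisfies

$$\frac1{P(\lambda I+(1-\lambda)I')}\le\frac{\lambda}{P(I)}+\frac{1-\lambda}{P(I')}\tag{8}$$

for all intervals $I,I'$ of positive mass and all $\lambda\in(0,1)$. In particular, $1/D$ is convex where $D>0$.

**Proof of Lemma 1.** (i) The function $g=f^{-1/2}$ is positive and convex, hence locally Lipschitz. So is $r_0=\theta(Dg)^2$. The right derivative of $Dg$ is $-1/g+Dg'_+$, which is negative if $g'_+\le0$. If $g'_+(v)>0$, convexity gives

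$$D(v)\le\int_0^\infty\big(g(v)+tg'_+(v)\big)^{-2}dt=\frac1{g(v)g'_+(v)}.$$

Equality would force an infinite mean. The derivative is therefore negative in this case too.

(ii) Let $v\in(0,\bar v)$ be stationary, and put $y=(v-c)D(v)=D(v)^2/f(v)$. The convex function $y/D(t)-(t-c)$ and its derivative vanish at $t=v$, so the function is nonnegative. Thus $v$ is a global maximizer and $D(v)^2/f(v)=H(c)$. By (i), the stationary point is unique, and it increases with $c$ because $H$ decreases. The derivative is continuous and has no other zero, which gives its signs.

(iii) The convex function $g$ is monotone near $\bar v$, so $f$ has a limit in $[0,\infty]$. If $\bar v=\infty$, integrability makes the limit zero. If $\bar v<\infty$ and $g\to0$, convexity gives $g(v)\le C(\bar v-v)$ near $\bar v$ for some constant $C$. Then $f$ is not integrable, a contradiction. ∎

**Proof of Proposition 1.** Positive profit requires $0<l<\min\{p,\bar v\}$. Let $X(t)$ be the demand of $M_e$ at price $t$. By (1), $-X'=f(l)/\theta+\sigma/(1-\theta)$ away from the kink. At $h=\bar v<\infty$, the left derivative corresponds to $\sigma=0$ and the right derivative to $\sigma=f(\bar v)$. The one-sided first-order conditions give (4).

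Conversely, assume (4), and put $k=(p_e-c)X(p_e)>0$. The demand $X(t)$ is the mass of the interval $[t/\theta,(p-t)/(1-\theta)]$, whose finite endpoints are affine in $t$. By (8), the function $\Psi(t)=k/X(t)-(t-c)$ is convex where $X>0$. We have $\Psi(p_e)=0$, and (4) says that zero is a subgradient there. So $\Psi\ge0$, and no price earns more than $k$. ∎

**Proof of Proposition 2.** (i) For $t\ge p$, we have $G(t)=(\theta-1)tD(t)+(p-c)D(t)\le G(p)$. Also $p>0$, so $G(p)=(\theta p-c)D(p)>0$. Hence some best response has $v\le p$. It gives $z=0$, $k\ge G(p)$, and $u=wD(v)\ge wD(p)$.

(ii) For $p=\infty$, Lemma 1 shows that the best response is the unique $v$ with $c=\theta v-\theta D(v)/f(v)$. Then $k=r_0(v)$ and $u=wD(v)=J_0(v)-r_0(v)$. By (3), $w>0$ exactly when $v>v_1$. ∎

**Proof of Lemma 2.** In both scenarios $x\le D(p_e/\theta)$ and $z\le D(p)$. In an outcome with $k\ge\varepsilon$ we have $p_eD(p_e/\theta)\ge\varepsilon$, so $p_e$ and $c\le p_e$ are bounded. Both profits are continuous in $(p,c,p_e)$, including at $p=\infty$, because $pD(p)\to0$. The offer constraints and the best-response inequalities pass to limits. These outcomes therefore form a compact set, which proves the first claim.

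Next, $k\le(p_e-c)D(p_e/\theta)\le N$. If $k=N$, then $w=0$ and $x=D(p_e/\theta)$. By (1) or (2), this forces $z=0$, so $u=0$. Thus $k<N$ on $\mathcal P$. Conversely, the offers $(\infty,w)$ with small $w>0$ give $u>0$ and $k=\theta H((m_e+w)/\theta)$, which tends to $N$ as $w\to0$. ∎

**Proof of Proposition 3.** We first check that both sets are attainable. For $(l,h)\in\Omega$, the stated offer has $w\ge0$ and $c<\theta l<p$, and it satisfies (4). Its profits are $(r,J-r)$.

For $(k,u)\in\mathcal P_1$, the number $N-u$ lies between $r(v_1,\bar v)$ and $r_0(v_1)$. So the stated offer satisfies (4) at $(l,h)=(v_1,\bar v)$ for some $\sigma\in[0,f(\bar v)]$. Its profits are $(N-u,u)$, and $N-u\ge k$.

Now take any outcome with $u>0$. If $h<\bar v$, Proposition 1 puts its profits in $\mathcal P_2$. If $h\ge\bar v$, then $k+u=J_0(l)\le N$ and $k\ge r(l,\bar v)$. When $k\ge k_1$, the pair lies in $\mathcal P_1$.

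Suppose instead that $k<k_1$. The function

$$r(t,\bar v)=\Big[\frac1{r_0(t)}+\frac{f(\bar v)}{(1-\theta)D(t)^2}\Big]^{-1}$$

is continuous and strictly decreasing. Hence $r(l',\bar v)=k$ for some $l'\in(v_1,l]$. Since $J_0$ decreases above $v_1$, we get $J_0(l')-k\ge u>0$. Therefore $(l',\bar v)\in\Omega$ and $(k,u)\in\mathcal P_2$. ∎

**Proof of Lemma 3.** Here $p<v<\bar v$. The new offer has $p'=v$ and $c'=c+v-p\le p'$. For every $t$,

$$\min\{t,v\}-(v-p)\le\min\{t,p\},$$

with equality at $t=v$. By (5), $v$ remains a best response and $k$ is unchanged. The change in $u$ is

$$(v-p)D(v)-(p-m_i)z=vD(v)-pD(p)+m_iz.$$

For the original offer, $G(v)\ge G(p)$ gives $(\theta-1)(vD(v)-pD(p))\ge(p-c)z\ge0$. So the change is nonnegative, and it is positive if $m_i>0$.

Under (C), suppose that $vD(v)=pD(p)$. Lemma 1 then gives $t\in(p,v)$ with $tD(t)>vD(v)$. This implies $G(t)>G(v)$, a contradiction. ∎

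**Proof of Proposition 4.** By Lemma 3, it suffices to consider outcomes with $v\le p$ and $u>0$. They have $k+u=J_0(v)$ and $u=(c-m_e)D(v)$. If $c\le v$, the pair lies in $\mathcal P_3$. If $c>v$, lower $p$ to $c$. This leaves $G(v)$ unchanged and raises $G$ nowhere, so $(c,v)\in E$. Thus $\mathcal P\subseteq\mathcal P_3\cup\mathcal P_4$.

The inclusion $\mathcal P_4\subseteq\mathcal P$ holds by definition. Let $(k,u)\in\mathcal P_3$, with witness $v$. Replace $v$ by a maximizer of $tD(t)$ over $t\ge v$. This does not lower $vD(v)$ or raise $D(v)$, so both defining inequalities persist. Now set $p=v$ and $w=u/D(v)$, so that $c\le p$. Proposition 2(i) gives an outcome with profits at least $(J_0(v)-u,u)$. Hence $(k,u)\in\mathcal P$.

For $(c,v)\in E$, the point $v$ is stationary for $(\theta t-c)D(t)$, because $v<c$. Under (C) this gives $\mathcal P_4\subseteq\mathcal P_4'$, and Proposition 2(ii) gives $\mathcal P_4'\subseteq\mathcal P$. ∎

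**Proof of Proposition 5.** Part i follows from Lemmas 2 and 3.

For part ii, suppose that an optimal outcome has $z=0$. By Lemma 2, $u>0$. Since $f(\bar v)=0$, Proposition 1 gives $k=r_0(l)$ and $u=J_0(l)-r_0(l)$. By (3), $l>v_1$. Fix $l_-\in(v_1,l)$. On $I=[l_-,l]$ we have $J_0>r_0$ and $J_0'\le-\eta$ for some $\eta>0$.

As $h\uparrow\bar v$, we have $r(l_-,h)\to r_0(l_-)>k$, while $r(l,h)<k$. So for $h<\bar v$ close to $\bar v$ there is $l'\in I$ with $r(l',h)=k$. The pair $(l',h)$ lies in $\Omega$, because $\mu(l',h)<\theta D(l')/f(l')<\theta l'-m_e$. The definition of $r$ gives

$$r_0(l')\ge k\Big(1+\frac{\theta f(h)}{(1-\theta)f(l')}\Big).$$

On $I$, the density is bounded and $r_0$ is Lipschitz. Hence $l-l'\ge Cf(h)$ for a constant $C>0$ independent of $h$. It follows that

$$J(l',h)-J_0(l)\ge\eta Cf(h)+\big((1-\theta)h-m_i+m_e\big)D(h).$$

If $\bar v=\infty$, the right side is positive for large $h$. If $\bar v<\infty$, then $f$ decreases near $\bar v$, so $D(h)\le(\bar v-h)f(h)$. The right side is again positive for $h$ close to $\bar v$. The new outcome has the same $k$ and a larger $u$, contradicting optimality. ∎

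**Proof of Proposition 6.** Let $\theta<1$. Here $\mu=sx$ and $r=sx^2$. Since $D(v_1)=a/(2\theta)$, we have $k_1=(1-\theta)N$. Maximizing $u$ over $\mathcal P_1$ gives the first row.

For $\mathcal P_2$, put $y=1-p=z+\theta x$. Substitution gives

$$w=a-\theta y-2sx,\qquad u=by-y^2+\Delta x-2sx^2.$$

The constraints defining $\Omega$ become $x>0$ and $\theta x\le y\le(a-2sx)/\theta$. As $x$ increases, this interval shrinks, and at $x=\bar x$ it is the single point $a/(2-\theta)$. The best $y$ is the point of the interval nearest to $b/2$. Its distance from $b/2$ is $(\alpha x-\beta)^+$, so the best profit is $U(x)$.

The function $U$ is strictly concave and continuously differentiable. We have $U(0)>0$ because $\beta>-b/2$, and $U(\bar x)=0$ because $w=z=0$ there. Hence

$$\mathcal P_2={\downarrow}\{(sx^2,U(x)):0<x<\bar x\}.\tag{9}$$

The first-order condition on the two quadratic pieces shows that $x_U$ maximizes $U$ on $[0,\infty)$. Concavity gives $x_U<\bar x$. Imposing $sx^2\ge k$ yields the second row.

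Let $\theta>1$. On $\mathcal P_3$ we maximize $\min\{J_0(v)-k,\ (v-m_e)(1-v)\}$. The two terms are concave, with peaks at $v_1$ and $v_2$, where $1/2\le v_1\le v_2$. On $[1/2,1]$, the second term is the minimum below $v_k$ and the first is the minimum above $v_k$. So the median is optimal, which gives the third row.

Finally, with $x=1-v$,

$$\mathcal P_4'={\downarrow}\{(\theta x^2,\ ax-2\theta x^2):0<x<a/(2\theta)\}.\tag{10}$$

The second coordinate peaks at $x=a/(4\theta)$. Imposing $\theta x^2\ge k$ gives the fourth row. ∎

**Proof of Proposition 7.** Supply opens exactly when some outcome has $\hat Ak\ge\pi$ and $\hat Au\ge B$. This is equivalent to

$$(\pi/\hat A,\ B/\hat A)\in\mathcal P.\tag{11}$$

It is also equivalent to $\max\{\pi/k,B/u\}\le\hat A$ for some $(k,u)\in\mathcal P$. By Lemma 2, this maximum attains its minimum on $\mathcal P$, at a point with $k<N$. This proves the first assertions.

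The infimum over a union is the smaller of the two infima. Applying this to Propositions 3 and 4 gives parts i and ii, and the replacement of $\hat A_4$ by $\hat A_4'$. The minimum in (7) exists because its objective is continuous and tends to infinity at both ends.

Under (C), the first denominator in (7) increases up to $v_1$ and then decreases. The second behaves in the same way around $v_2\ge v_1$. The first fraction is at least the second exactly when $v(1-(\theta-1)\rho)\ge m_e$. So the objective equals the second fraction below $v_\rho$ and the first above $v_\rho$. It therefore decreases up to $\operatorname{med}\{v_1,v_\rho,v_2\}$ and increases afterwards. ∎

**Proof of Proposition 8.** Let $\theta<1$. The formula for $\hat A_1$ follows from $k_1=(1-\theta)N$. By (9),

$$\hat A_2=\inf_{0<x<\bar x}\max\{\pi/(sx^2),\ B/U(x)\}.$$

The concave function $U(x)-\rho sx^2$ is positive at $0$ and negative at $\bar x$, so it has exactly one positive zero. Solving on the two pieces of $U$ shows that this zero is $x_\rho$. On the second piece it is the larger root, because the slope at the zero is negative. Below $x_\rho$ the objective is the decreasing function $\pi/(sx^2)$, and above $x_\rho$ it is $B/U(x)$. The minimum is therefore at $\max\{x_U,x_\rho\}$.

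Let $\theta>1$. Proposition 7(iii) gives $\hat A_3$. In (10), the ratio of the second coordinate to the first is decreasing and equals $\rho$ at $x=a/(\theta(2+\rho))$. The same argument gives the minimizer $x=a/(\theta(2+\min\{\rho,2\}))$. Substitution yields $\hat A_4'$. ∎

**Proof of Proposition 9.** (i) Proposition 4 gives $k+u\le N$ on $\mathcal P$, so (11) implies $\hat A\ge(\pi+B)/N$. If $m_e=0$, insert a maximizer of $vD(v)$ in (7). This gives $\hat A^*\le\max\{\pi+B,\theta B\}/N$, which equals the lower bound when $(\theta-1)\rho\le1$.

(ii) Under the offer $(\infty,w)$, the profit of $M_e$ is

$$\Gamma(w)=\max_v\,(\theta v-m_e-w)D(v),\qquad 0\le w<\theta\bar v-m_e.$$

This function is continuous and decreases from $N$ towards $0$. Its logarithm is concave, since it is a partial maximum of the jointly concave function $\ln(\theta v-m_e-w)+\ln D(v)$.

For $t>0$, choose $w$ with $\Gamma(w)=Ne^{-t}$, and let $x$ be the sales at a best response. Keeping the same price shows that $\Gamma(w')\ge\Gamma(w)-(w'-w)x$. Near $w$, the concave function $\ln\Gamma$ thus lies above a smooth function that touches it at $w$. It is therefore differentiable at $w$, with slope $-x/\Gamma(w)$. Concavity now gives

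$$t=\ln\Gamma(0)-\ln\Gamma(w)\le wx/\Gamma(w).$$

Since $u=wx$, we obtain $(Ne^{-t},Nte^{-t})\in\mathcal P$. Consequently

$$\hat A^*\le\frac\pi N\min_{t>0}\max\{e^t,\ \rho e^t/t\}=\frac\pi N\Phi(\rho),\tag{12}$$

with the minimum at $t=\min\{\rho,1\}$.

In the exponential case, every offer has $p\ge c\ge\theta/(\theta-1)$. The unique maximizer $1+c/\theta$ of $(\theta v-c)D(v)$ is then at most $p$. By (5), it is the unique best response. So every outcome has profits $(Ne^{-t},Nte^{-t})$ with $t=w/\theta$, and (12) is an equality. ∎

**Proof of Proposition 10.** Suppose that $\mathcal P$ contains a pair $(k_0,u_0)$ with $u_0\ge H_i$. Since $\hat A\ge A$, condition (11) holds whenever $\kappa(1-A)\le Ak_0$. For parts i and iii it suffices to find such a pair.

(i) Let $p$ maximize $(v-m_i)D(v)$, and set $c=\theta p-\varepsilon$. For small $\varepsilon>0$ this is an offer, because $\theta p>\theta m_i>m_e$. The exterior manufacturer can earn a positive profit, and any best response lies in $(c,\theta p)$. Thus $l=p-(1-\theta)d$ and $h=p+\theta d$, with $0<d<\varepsilon/(\theta(1-\theta))$. By continuity of $f$, as $\varepsilon\to0$,

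$$u-H_i=w\big(D(l)-D(h)\big)-(p-m_i)\big(D(p)-D(h)\big)=f(p)\,d\,\big[\theta m_i-m_e+o(1)\big].$$

This is positive for small $\varepsilon$.

(ii) Put $q(v)=(v-m_i)D(v)\le H_i$ and $\delta=m_e-\theta m_i>0$. By (1), every outcome satisfies

$$k+u=\theta q(l)+(1-\theta)q(h)-\delta x.$$

Suppose that supply opens along a sequence $A_n\to1$, with arbitrary admissible spillovers. Since $\hat A\le1$, the corresponding outcomes have $k_n\ge\kappa(1-A_n)$ and $u_n\ge A_nH_i$. Hence

$$k_n+\delta x_n+\theta\big(H_i-q(l_n)\big)\le(1-A_n)H_i\le H_ik_n/\kappa.$$

It follows that $k_n\to0$ and $q(l_n)\to H_i$. It also follows that the margin $k_n/x_n$ is at least $\mu_0=\kappa\delta/H_i$, so $\theta l_n\ge\mu_0$. Pass to a subsequence with $l_n\to l\in(0,\bar v)$.

If $M_e$ cuts its price by $\mu_0/2$, it earns at least

$$\frac{\mu_0}{2}\Big[D\Big(l_n-\frac{\mu_0}{2\theta}\Big)-D(l_n)\Big].$$

This has a positive limit because $f>0$. That contradicts $k_n\to0$.

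(iii) Let $v$ maximize $(v-m_e)D(v)$. Then $((\theta-1)vD(v),H(m_e))\in\mathcal P_3$, and $H(m_e)\ge H_i$. ∎

**Proof of Proposition 11.** Put $k=\pi/\hat A$, which is continuous and strictly decreasing in $A$. Direct substitution gives

$$B/\hat A=H_i+K-\lambda k,\qquad \lambda=\big(\gamma_1H_i-(1-\gamma_1)K\big)/\kappa.$$

So the point in (11) moves monotonically along a line. It suffices to show that each of the two sets making up $\mathcal P$ meets this line in an interval.

The set $\mathcal P_1$ is convex. So is $\mathcal P_3$, because it is the projection of a convex set of triples $(k,u,v)$. By (10), $\mathcal P_4'$ is the region under the function equal to $N/2$ for $k\le N/4$ and to $2(\sqrt{Nk}-k)$ for $N/4\le k<N$. This function is concave, so $\mathcal P_4'$ is convex.

For $\mathcal P_2$, write $k=sx^2$. By (9), the point belongs to $\mathcal P_2$ exactly when $x<\bar x$ and

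$$\varphi(x):=U(\max\{x,x_U\})-H_i-K+\lambda sx^2\ge0.$$

By (6), $U'$ is concave. Hence $\varphi'(x)=\min\{U'(x),0\}+2\lambda sx$ is concave too.

Suppose that $0<x_1<x_2<x_3<\bar x$, with $\varphi(x_1)\ge0$, $\varphi(x_2)<0$, and $\varphi(x_3)\ge0$. Then $\varphi'$ is negative somewhere in $(x_1,x_2)$ and positive somewhere in $(x_2,x_3)$. Concavity forces $\varphi'<0$ on $[0,x_1]$. In particular $U'(0)<0$, so $x_U=0$ and $\varphi(0)=U(0)-H_i-K\le0$. This gives $\varphi(x_1)<0$, a contradiction.

Thus supply opens on at most two intervals. Table A1 shows that the five-phase sequence occurs. ∎
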